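# On Deriving the Exponentially Tilted Empirical Likelihood from a Prior Common to All Moment Condition Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chib, Shin and Simoni [2016] compare moment condition models through marginal likelihoods built from the Exponentially Tilted Empirical Likelihood (ETEL). Their Bayesian justification, credited to Schennach [2005], is a rejection scheme: draw a distribution from a base prior that ignores the moment restrictions, keep it if it satisfies them up to a tolerance, and pass to the limit. We ask whether one base prior can serve all models in this way.

As stated, it cannot. For every base prior and almost every sample of size $n\ge3$, the scheme fails to give the ETEL for some bounded continuous moment functions. If the base prior is diffuse, meaning that its acceptance probabilities are comparable over bounded parameter sets, three fixed location models already give a contradiction. In a class of examples the discrepancy is exponential in $n$, provided the comparability constants are subexponential.

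Without diffuseness, a weaker requirement can be met. Using Falconer's theorem on prescribed projections, we draw a base prior at random, with no reference to any model. For each fixed model with continuous, polynomially bounded and nondegenerate moment functions, it almost surely gives the ETEL along a suitable sequence of tolerances. The same construction gives every other bounded continuous likelihood with the same invariances, so it lends no special support to the ETEL.

## 1 Introduction

A moment condition model asserts that $\mathbf E[g(X,\theta)]=0$ and leaves the distribution of $X$ otherwise free. A Bayesian who compares several such models needs a prior on distributions for each of them. The usual way to make these priors compatible is to condition one common prior on each set of restrictions (see Dawid and Lauritzen [2001]).

Chib, Shin and Simoni [2016], hereafter CSS, describe their procedure in these terms. In their Sections 2.1 and 2.2, a mixture of uniform densities is drawn from a prior that does not involve $g$. It is retained if its moments are within $\varepsilon$ of zero. The resulting posterior is said to converge to the ETEL posterior as the mixture is refined and $\varepsilon\to0$. Since CSS change $g$ from one candidate model to the next, it is natural to ask whether any single base prior can do this for all $g$. We give three answers.

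First, the statement is false as written, whatever the base prior (Theorem 3.1). Fix $n\ge3$ and a sample outside a null set. Suppose that, for all bounded continuous scalar moment functions satisfying the convex hull condition, the limit is a positive continuous function of their values at the data. Then that function is constant. This excludes the ETEL and also empirical likelihood.

Second, for diffuse base priors the failure occurs in ordinary models. Limiting posteriors of location models must obey a form of Boole's inequality. If they respect the convex hull of the data in a rich family of such models, they are Bayesian bootstraps with general weights, up to bounded factors (Theorem 3.2). For three fixed models, the ETEL violates the inequality at almost every sample of size $n\ge 3$. For certain skewed data it does so by a factor $e^{cn}$ (Theorem 3.3).

Third, drop diffuseness, and require only that each fixed regular model be served with probability one by a randomly drawn base prior, along tolerances of our choosing. Then the ETEL can be obtained, and so can its Bayes factors when the parameter sets are compact. So can any bounded continuous likelihood that is invariant to reordering the data and to linear transformations of the moments (Theorem 3.4).

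Section 4 locates the difficulty in an example. Rejecting the whole draw gives a degenerate posterior, whereas redrawing only the weights on a fixed support gives the ETEL. Our negative results concern the first scheme, which is the one CSS write down. We make no claim about which scheme Schennach [2005] intends. The frequentist consistency theorems of CSS and of Chib, Shin and Simoni [2018] do not rest on this derivation and are not affected.

Earlier work on the Bayesian status of these likelihoods is of two kinds. The first derives or approximates them from priors within a given model: Schennach [2005], Ragusa [2007], Grendár and Judge [2009] and Sueishi [2024]. The second checks Bayesian properties, again within a model. Lazar [2003] studies coverage, and Kim, MacEachern and Peruggia [2023] note that the convex hull constraint conflicts with updating as $n$ grows. We instead hold the sample fixed and vary the model, and we know of no earlier result on that question.

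The closest idea known to us is due to Friedman and Shimony [1971]. They show, in a finite setting, that agreement between entropy maximization and conditioning forces a degenerate prior. Priors on weights attached to the data appear in Rubin [1981], Chamberlain and Imbens [2003] and Bornn, Shephard and Solgi [2019]. Our positive result relies on the "digital sundial" theorem of Falconer [1986].

## 2 The setting

Let $x=(x_1,\dots,x_n)$ be a sample of distinct points of $\mathbb R^{d_x}$. For $f:\mathbb R^{d_x}\to\mathbb R^d$, write $Pf=\int f\,dP$, and let $f(x)$ be the $n\times d$ matrix with rows $f(x_i)'$. A model supplies one function $f=g(\cdot,\theta)$ for each parameter value. The augmented models of CSS are included by absorbing their slack parameters into $\theta$.

### 2.1 The base prior

**Definition 2.1** (Base prior)**.** *A base prior is a sequence $(\Pi_N)$ of laws of a random distribution $P$ with Lebesgue density $p$. For each $N$, the densities have a common bound and a common compact support. The sequence may depend on $n$, but it is the same for all the models considered.*

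The mixtures in equation (2.2) of CSS are of this type, whatever the law of their centers. Fix tolerances $\varepsilon_k$ decreasing strictly to zero. The acceptance probability and the integrated likelihood are

$$q_{N,k}(f)=\Pi_N(\|Pf\|_\infty\le\varepsilon_k),\qquad L_{N,k}(f)=\mathbf E^{\Pi_N}\Big[\prod_{i=1}^np(x_i)\,\Big|\,\|Pf\|_\infty\le\varepsilon_k\Big],\tag{2.1}$$

with $L_{N,k}(f)=0$ when $q_{N,k}(f)=0$. We abbreviate $\lim_{k\to\infty}\lim_{N\to\infty}$ by $\operatorname{Lim}$. This is the order of limits used by CSS.

### 2.2 The limiting likelihood

Call an $n\times d$ matrix $F$ *admissible* if the origin is interior to the convex hull of its rows $F_i$. In that case let $w^*$ maximize entropy among probability vectors with $\sum_iw_iF_i=0$, and put

$$\ell^{ET}(F)=\prod_{i=1}^n nw_i^*.\tag{2.2}$$

Otherwise put $\ell^{ET}(F)=0$. Equations (2.4) and (2.5) of CSS assert that

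$$\operatorname{Lim}\frac{L_{N,k}(f)}{L_{N,k}(\tilde f)}=\frac{\ell^{ET}(f(x))}{\ell^{ET}(\tilde f(x))}\tag{2.3}$$

whenever $f=g(\cdot,\theta)$ and $\tilde f=g(\cdot,\tilde\theta)$ are continuous and admissible at $x$.

For $d=1$ the admissible set is $D=\{a\in\mathbb R^n:\min_ia_i<0<\max_ia_i\}$, which is path connected when $n\ge3$. Any two continuous scalar functions that are admissible at $x$ therefore belong to a common model that is admissible at every parameter value.

## 3 Impossibility and Existence Results

All proofs are in the Appendix.

### 3.1 Arbitrary base priors

The first theorem shows that (2.3) cannot hold for all models, and that replacing the ETEL by another likelihood does not help.

**Theorem 3.1.** *Let $n\ge3$, and fix any base prior and any tolerances. There is a countable set $\mathcal C\subset\mathbb R^{d_x}$ such that the following holds for every sample with no point in $\mathcal C$. Let $\ell:D\to(0,\infty)$ be continuous, and suppose that (2.3) holds with $\ell$ in place of $\ell^{ET}$ for all bounded continuous real $f,\tilde f$ with $f(x),\tilde f(x)\in D$. Then $\ell$ is constant.*

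The offending functions depend on the prior and the sample, and may correspond to few parameter values. We next ask only for weak convergence of posteriors in fixed models.

### 3.2 Diffuse base priors

Consider location models $g(y,\theta)=h(y)-\theta$, with $h$ real and continuous. Fix a positive continuous prior density $\pi$ on $\mathbb R$. Let $\pi^{h,M}_{N,k}$ be the posterior on $[-M,M]$ with density proportional to $\pi(\theta)L_{N,k}(h-\theta)$.

**Assumption 1** (Diffuseness)**.** *For every $M$ there is $C_M<\infty$ such that, for all large $k$ and then all large $N$,*
$$0<q_{N,k}(h-\theta)\le C_M\,q_{N,k}(h-\tilde\theta)\qquad\text{for all }\theta,\tilde\theta\in[-M,M].$$

**Assumption 2** (Convergence)**.** *There is a probability measure $\nu_h$ such that $\operatorname{Lim}\pi^{h,M}_{N,k}=\nu_h$ weakly, for all large $M$.*

Assumption 1 says that the base prior does not regard one value of $\mathbf E[h(X)]$ as infinitely more plausible than a nearby value. The prior of Section 4 satisfies it for every $h$ used below.

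The measure $\nu_h$ has compact support. For an integer $M$ such that this support lies in $(-M,M)$, put
$$A_h=C_M\max_{[-M,M]}\pi\Big/\min_{[-M,M]}\pi .$$
When $d_x=1$, let $\mathcal H$ be the countable set of continuous piecewise linear functions that have finitely many nodes, rational nodes and nodal values, no flat piece, and $h(y)=y$ for large $|y|$.

**Theorem 3.2.** *(a) Let $h_1-h_0$ be bounded and $h_{1/2}=(h_0+h_1)/2$. Let Assumptions 1 and 2 hold for these three functions, with limits $\nu_0,\nu_1,\nu_{1/2}$, and let $A$ be the largest of their constants $A_h$. Then, for all $s_0,s_1$,*

$$\nu_{1/2}\big[\tfrac{s_0+s_1}2,\infty\big)\le A^2\big\{\nu_0[s_0,\infty)+\nu_1[s_1,\infty)\big\}.\tag{3.1}$$

*(b) Let $d_x=1$. Suppose that, for every $h\in\mathcal H$, Assumptions 1 and 2 hold and $\nu_h$ is supported in $[\min_ih(x_i),\max_ih(x_i)]$. Then there is a random probability vector $W$, the same for all $h\in\mathcal H$, such that the law $\tau_h$ of $\sum_iW_ih(x_i)$ satisfies $A_h^{-1}\tau_h\le\nu_h\le A_h\tau_h$.*

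Let $\nu_h^{ET}$ be the ETEL posterior, with density proportional to $\pi(\theta)\ell^{ET}(h(x)-\theta)$. The next theorem shows that it violates (3.1).

**Theorem 3.3.** *(a) Let $d_x=1$, $n\ge3$ and $h_t(y)=y+t\arctan y$. For Lebesgue almost every sample, no base prior satisfies Assumptions 1 and 2 with $\nu_{h_t}=\nu^{ET}_{h_t}$ for all three values $t=0,\frac12,1$. This holds even if the base prior is tailored to these models and to the sample.*

*(b) Let the data be i.i.d. copies of $(Y,Z)$, where $Y$ and $Z$ are independent, bounded and have densities, and $\mathbf EZ=0$. Put $\Lambda(u)=\log\mathbf Ee^{u(Y-\mathbf EY)}$, and suppose that*

$$\lambda\Lambda''(\lambda)>2\Lambda'(\lambda)\quad\text{for some }\lambda>0.\tag{3.2}$$

*Let $s=\mathbf EY+\Lambda'(\lambda)$, $h_0=y+t\phi(z)$ and $h_1=y-t\phi(z)$, where $\phi$ is bounded, continuous and equal to $z$ on the support of $Z$. For every small $t>0$ there is $c>0$ such that, almost surely, for all large $n$,*

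$$\nu^{ET}_{1/2}[s,\infty)\ge e^{cn}\big\{\nu^{ET}_0[s,\infty)+\nu^{ET}_1[s,\infty)\big\}.\tag{3.3}$$

*Consequently, for base priors as in Theorem 3.2(a) with $\log A=o(n)$, at least one of the three limiting tail probabilities differs from its ETEL counterpart by a factor of at least $e^{cn/3}$, for all large $n$.*

In (3.3), the ETEL finds the statement $\mathbf EY\ge s$ exponentially more credible than either $\mathbf E[Y+tZ]\ge s$ or $\mathbf E[Y-tZ]\ge s$, although it implies one of them. Up to a constant, each tail probability is the Bayes factor of the misspecified model $\theta\ge s$ against the unrestricted model. The discrepancy thus affects the leading term of a log Bayes factor.

For a standard exponential variable, the two sides of (3.2) equal 12 and 6 at $\lambda=3/4$. The condition therefore holds for an exponential variable truncated at a high level.

### 3.3 A base prior for any likelihood

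**Assumption 3.** *For each $d\le n$, $\ell$ maps the $n\times d$ matrices into $[0,1]$. It vanishes on matrices of rank less than $d$. On matrices of rank $d$ it is continuous, invariant to permutations of the rows, and a function of the column space only.*

The ETEL satisfies this assumption. Continuity at admissible matrices follows from the implicit function theorem. Suppose $F$ has rank $d$ and $\ell^{ET}$ stays away from zero along a sequence tending to $F$. A limit point of the weights is then strictly positive and annihilates the columns of $F$, so $F$ is admissible. This gives continuity at the remaining matrices.

**Assumption 4.** *The function $f$ is continuous, $\|f(y)\|\le C(1+\|y\|)^C$ for some $C$, and the origin is interior to the convex hull of the range of $f$.*

**Theorem 3.4.** *Fix $n$ and $d_x$, and let $\ell$ satisfy Assumption 3. There are tolerances $\varepsilon_k$, constants $c_N>0$ and a randomly drawn base prior, none of which depends on a model or a sample, such that the following holds for Lebesgue almost every sample $x$.*

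*(a) If $f:\mathbb R^{d_x}\to\mathbb R^d$ satisfies Assumption 4 and $f(x)$ has rank $d$, then with probability one*
$$\operatorname{Lim}L_{N,k}(f)/c_N=\ell(f(x)).$$

*(b) Let $\pi$ be a prior on a compact set $\Theta$ and let $g$ be jointly continuous. Suppose that every $g(\cdot,\theta)$ satisfies Assumption 4, with a common $C$, and that $g(x,\theta)$ has rank $d$ for $\pi$-almost every $\theta$. Then with probability one*
$$\operatorname{Lim}\frac1{c_N}\int L_{N,k}(g(\cdot,\theta))\,\pi(d\theta)=\int\ell(g(x,\theta))\,\pi(d\theta).$$

The constants $c_N$ are common to all models and all $d$. Taking $\ell=\ell^{ET}$ therefore reproduces the ETEL Bayes factors among any countable list of such models with positive marginal likelihoods. This covers the linear instrumental variable models of CSS when their priors have compact support. But one may equally take $\ell=1-\ell^{ET}$ on matrices of full rank, and this likelihood rewards a poor fit.

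Theorems 3.1 and 3.4 differ in the order of quantifiers. Every realization of the prior fails for some $f$, while each fixed $f$ as in (a) fails with probability zero. Theorem 3.4 also shows that Assumption 1 cannot be removed from Theorem 3.3(a).

The densities in our construction are finite mixtures of uniform densities on cubes, but they do not have the equal weights and gridded centers used by CSS. We leave open whether one deterministic base prior can serve every model at almost every parameter value.

## 4 An Example with Small Supports

Schennach [2005] describes a prior that favors small supports and, on a given support, high entropy. The following prior has both features. Let $K_N$ be the uniform density on the centered cube of side $2^{-N}$.

1. Draw $s\ge1$ with probability proportional to $e^{-Ns}$.
2. Draw the support points $U_1,\dots,U_s$ independently and uniformly from $[-N,N]^{d_x}$.
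3. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from the support, and put $p=N^{-1}\sum_jK_N(\cdot-\xi_j)$.

Under (2.1), a rejection repeats all three steps. One could instead repeat only step 3. This gives
$$L^w_{N,k}(f)=\mathbf E\Big[\mathbf E\Big\{\prod_ip(x_i)\,\Big|\,s,U,\ \|Pf\|_\infty\le\varepsilon_k\Big\}\Big],$$
where supports that admit no accepted weights contribute zero. Redrawing those supports would divide $L^w_{N,k}(f)$ by a factor that is free of the data. Put $\bar f=n^{-1}\sum_if(x_i)$.

**Proposition 4.1.** *There are constants $c_N$ such that, for every continuous $f$:*

*(a) If $\|\bar f\|_\infty\ne\varepsilon_k$, then $q_{N,k}(f)L_{N,k}(f)/c_N\to1\{\|\bar f\|_\infty<\varepsilon_k\}$ as $N\to\infty$. The left side is at most $1+o(1)$, uniformly over all $f$. For $f(y)=y-m$, we have $q_{N,k}(f)\sim(\varepsilon_k/N)^{d_x}$ uniformly over bounded $m$.*

*(b) If $f(x)$ is admissible, then $\operatorname{Lim}L^w_{N,k}(f)/c_N=\ell^{ET}(f(x))$.*

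By (a), the scheme of CSS makes the posterior of a mean collapse to the sample mean. It also reverses their moment selection. Take $g_j=X_j-\theta$, with a slack parameter for each inactive restriction. Use compactly supported priors with densities that are positive near the just-identified solutions. If the coordinates of the sample mean are distinct, then for large $k$ every overidentified model has limiting Bayes factor zero against every just-identified model, even when all the restrictions are valid.

Part (b) is the entropy mechanism of Schennach [2005], and we claim no novelty for it. That scheme prevents the restrictions from reweighting the feasible supports, so it is not the conditioning of a common prior.

## Appendix: Proofs

Throughout, $m_N=\mathbf E^{\Pi_N}\prod_ip(x_i)$, and $\mu_N(dP)=m_N^{-1}\prod_ip(x_i)\,\Pi_N(dP)$ is the posterior without restrictions. By (2.1),

$$q_{N,k}(f)L_{N,k}(f)=m_N\,\mu_N(\|Pf\|_\infty\le\varepsilon_k).\tag{A.1}$$

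### A.1 Proof of Theorem 3.1

*Step 1: limits.* View $P$ as a probability measure on the one-point compactification of $\mathbb R^{d_x}$. These measures form a compact metric space, so $\Pi_N\Rightarrow\Pi$ along a subsequence. Let $\mathcal C$ be the set of atoms in $\mathbb R^{d_x}$ of the mean measure $\int P\,\Pi(dP)$.

Fix $x$ and $\ell$ as in the theorem, and fix one bounded continuous admissible $f_0$. The hypothesis requires $m_N>0$ for large $N$. Put $R_{N,k}=L_{N,k}/m_N$. Pass to a further subsequence along which $\mu_N\Rightarrow\mu$ and, for every $k$, $R_{N,k}(f_0)/\ell(f_0(x))$ converges in $[0,\infty]$. Along a subsequence of $k$, these limits converge to some $c\in[0,\infty]$. The hypothesis then gives

$$\operatorname{Lim}R_{N,k}(f)=c\,\ell(f(x))\tag{A.2}$$

for every bounded continuous admissible $f$.

*Step 2: differentiation.* Let $h$ be continuous with compact support. Put $a=h(x)$ and $J=(\min_ia_i,\max_ia_i)$. Let $\alpha$ and $\beta$ be the laws of $Ph$ under $\Pi$ and $\mu$, let $\omega=\alpha+\beta$, and let $I_k=[\theta-\varepsilon_k,\theta+\varepsilon_k]$. For $\omega$-almost every $\theta$,

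$$\frac{\beta(I_k)}{\omega(I_k)}\to\frac{d\beta}{d\omega}(\theta),\qquad\frac{\omega(\partial I_k)}{\omega(I_k)}\to0.$$

The first limit is the differentiation theorem for Radon measures [Mattila, 1995, Theorem 2.12]. The second holds at atoms of $\omega$ because $\omega(\partial I_k)\to0$. The non-atoms for which some $\partial I_k$ contains an atom form a countable, hence null, set.

By (A.1), $R_{N,k}(h-\theta)=\mu_N(Ph\in I_k)/\Pi_N(Ph\in I_k)$. By the portmanteau theorem, the limit points in $N$ of the numerator and the denominator lie within $\omega(\partial I_k)$ of $\beta(I_k)$ and $\alpha(I_k)$. So (A.2) gives $d\beta/d\omega=c\ell(a-\theta)/\{1+c\ell(a-\theta)\}$ almost everywhere on $J$. If $c=\infty$, this means $\alpha(J)=0$. If $c<\infty$, it means

$$\beta(d\theta)=c\,\ell(a-\theta)\,\alpha(d\theta)\quad\text{on }J.\tag{A.3}$$

*Step 3: localization.* Fix $a\in D$, take $h(y)=\sum_ia_i(1-\|y-x_i\|/r)_+$, and let $r\downarrow0$. Then $Ph\to\sum_ia_iP(\{x_i\})$ for every $P$. Since no $x_i$ lies in $\mathcal C$, we have $\alpha\Rightarrow\delta_0$. Also $\beta$ converges to the law of $W'a$, where $W_i=P(\{x_i\})$ and $P\sim\mu$.

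Because $0\in J$, we have $\alpha(J)\to1$, and so $c<\infty$. For continuous $\psi$ with compact support in $J$, (A.3) yields $\mathbf E\psi(W'a)=c\ell(a)\psi(0)$. Hence

$$\Pr(W'a\in J\setminus\{0\})=0,\qquad\Pr(W'a=0)=c\,\ell(a).\tag{A.4}$$

Consider any $w\ge0$ with $\sum_jw_j\le1$ and some $w_i>0$. Since $n\ge3$, there is a rational $a\in D$ with $\min_ja_j<a_i<\max_ja_j$ and $w'a\ne0$. The number $w'a$ is a convex combination of $0,a_1,\dots,a_n$ with positive weight on $a_i$, so it lies in $J\setminus\{0\}$. The first part of (A.4), applied to all rational $a\in D$, therefore forces $W=0$ almost surely. The second part then gives $c\,\ell\equiv1$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Let Assumptions 1 and 2 hold for a countable family of functions with bounded pairwise differences. There are laws $\tilde\mu_k$ for $P$ such that, for each $h$ in the family, the laws of $Ph$ are tight and every limit point $\tau_h$ satisfies $A_h^{-1}\nu_h\le\tau_h\le A_h\nu_h$.*

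*Proof.* By a diagonal argument, choose $N_k$ so that both assumptions hold along $(N_k,k)$ for every $h$ and every integer $M$ to which they apply. Let $P\sim\mu_{N_k}$, let $U$ be independent and uniform on $[-1,1]$, and put $Y_h=Ph+\varepsilon_kU$.

By (A.1), the density of $Y_h$ is proportional to $q_{N_k,k}(h-\theta)L_{N_k,k}(h-\theta)$. Given $|Y_h|\le M$, its law is therefore $\pi^{h,M}_{N_k,k}$ reweighted by $q_{N_k,k}(h-\theta)/\pi(\theta)$. The ratio of the largest weight to the smallest is at most $C_M\max_{[-M,M]}\pi/\min_{[-M,M]}\pi$.

Let $M_h$ be the integer used to define $A_h$. Two facts follow. First, the limit points of the law of $Y_h$ given $|Y_h|\le M_h$ lie between $A_h^{-1}\nu_h$ and $A_h\nu_h$. Second, for every $M\ge M_h$,

$$\Pr(|Y_h|\le M_h)\big/\Pr(|Y_h|\le M)\to1.\tag{A.5}$$

Fix one member $h_0$, and let $\tilde\mu_k$ be the law of $P$ given $|Y_{h_0}|\le M_{h_0}$. For another member $h$, put $B=\sup|h-h_0|$ and $M=M_h+M_{h_0}+B$. Then
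$$\{|Y_h|\le M_h\}\subset\{|Y_{h_0}|\le M\}\subset\{|Y_h|\le M+B\}.$$
By (A.5), each of the events $\{|Y_h|\le M_h\}$ and $\{|Y_{h_0}|\le M_{h_0}\}$ fills a proportion $1-o(1)$ of the middle event. Conditioning on one or the other thus changes a law by $o(1)$ in total variation. Since $|Y_h-Ph|\le\varepsilon_k$, the lemma follows. ∎

*Part (a).* Let $(V_0,V_1)$ be a limit in law of $(Ph_0,Ph_1)$ under a subsequence of $\tilde\mu_k$. Then $Ph_{1/2}$ converges in law to $(V_0+V_1)/2$. If this average is at least $(s_0+s_1)/2$, then $V_0\ge s_0$ or $V_1\ge s_1$. Boole's inequality and Lemma A.1 give (3.1).

*Part (b).* Let $(V,Q)$ be a subsequential limit in law of $(\int y\,dP,\,P)$ under $\tilde\mu_k$, with $P$ viewed on the compactified line. For $h(y)=y+b(y)$ in $\mathcal H$, the limit of $Ph$ is $V+Qb$. By Lemma A.1 and the support hypothesis, almost surely

$$\min_i\{x_i+b(x_i)\}\le V+Qb\le\max_i\{x_i+b(x_i)\}$$

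for all these $b$. By uniform approximation, the same holds for every continuous $b$ with compact support.

If $b$ vanishes at the sample, applying these bounds to all multiples of $b$ gives $Qb=0$. Hence $Qb=\sum_iW_ib(x_i)$, where $W_i=Q(\{x_i\})$. Choosing $b(x_i)=s-x_i$ gives $V+\sum_iW_i(s-x_i)=s$ for every $s$. So $\sum_iW_i=1$ and $V=\sum_iW_ix_i$, and therefore $V+Qb=\sum_iW_ih(x_i)$. ∎

### A.3 Proof of Theorem 3.3

*Part (a).* Order the sample so that $x_1>\dots>x_n$. Put $\delta_i(t)=h_t(x_1)-h_t(x_i)$ and $\kappa_t=\sum_i\delta_i(t)/\delta_2(t)$.

As $\theta\uparrow h_t(x_1)$, the tilting parameter $\lambda$ tends to infinity and $w_i^*\sim e^{-\lambda\delta_i(t)}$. Hence $h_t(x_1)-\theta\sim\delta_2(t)e^{-\lambda\delta_2(t)}$, and the ETEL is of exact order $\{h_t(x_1)-\theta\}^{\kappa_t}$. Thus
$$\nu^{ET}_{h_t}[h_t(x_1)-u,\infty)\asymp u^{\kappa_t+1}\quad\text{as }u\downarrow0.$$

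Suppose a base prior as in the statement exists. Inequality (3.1) with $s_0=h_0(x_1)$ and $s_1=h_1(x_1)-2u$ gives $\kappa_{1/2}\ge\kappa_1$. By symmetry, $\kappa_{1/2}\ge\kappa_0$. But $\kappa_{1/2}$ is the average of $\kappa_0$ and $\kappa_1$ with positive weights proportional to $\delta_2(0)$ and $\delta_2(1)$. Hence $\kappa_0=\kappa_1$.

The function $\kappa_1-\kappa_0$ is real analytic on the connected set $\{x_1>\dots>x_n\}$. When $x_n>0$, strict concavity of $h_1$ on $(0,\infty)$ gives $\delta_i(1)/\delta_i(0)>\delta_2(1)/\delta_2(0)$ for $i\ge3$, so $\kappa_1>\kappa_0$. The zero set of $\kappa_1-\kappa_0$ is therefore null.

*Part (b).* Let $\Lambda_h$ be the centered cumulant generating function of $h(X)$, and let $\hat\Lambda_h$ be its sample version. From the exponential form of the weights,
$$\ell^{ET}(h(x)-\theta)=\exp\{-n\hat\Lambda_h(\hat\lambda)\},\qquad\hat\Lambda_h'(\hat\lambda)=\theta-\bar h.$$
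Almost surely, $\hat\Lambda_h(\hat\lambda)$ converges to $I_h(\theta)=\Lambda_h(\lambda_h)$, where $\Lambda_h'(\lambda_h)=\theta-\mathbf Eh$. The convergence is locally uniform in the interior of the convex hull of the support of $h(X)$, and this interior contains $s$ for small $t$. The function $I_h$ is continuous and vanishes at $\mathbf Eh=\mathbf EY<s$.

The ETEL is at most one and is nonincreasing for $\theta\ge\bar h$. Its integral against $\pi$ is therefore $e^{-o(n)}$. Its integral over $[s,\infty)$ is at most its value at $s$, and at least $\pi[s,s+u]$ times its value at $s+u$, for any $u>0$. Hence
$$n^{-1}\log\nu_h^{ET}[s,\infty)\to-I_h(s).$$

For $h_{1/2}=y$ we have $I_h(s)=\Lambda(\lambda)$. Put $\sigma^2=\operatorname{Var}Z$. For $h=h_0$ or $h_1$, independence gives $\Lambda_h(u)=\Lambda(u)+t^2\sigma^2u^2/2+O(t^3)$ on compact sets, and this expansion may be differentiated in $u$. So $\lambda_h=\lambda-t^2\sigma^2\lambda/\Lambda''(\lambda)+O(t^3)$, and

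$$I_h(s)=\Lambda(\lambda)+t^2\sigma^2\lambda\Big\{\frac\lambda2-\frac{\Lambda'(\lambda)}{\Lambda''(\lambda)}\Big\}+O(t^3).$$

The term in braces is positive by (3.2), which proves (3.3). If all three limiting tail probabilities were within a factor $e^{cn/3}$ of their ETEL counterparts, then (3.1) and (3.3) would give $e^{cn/3}\le A^2$. This is false for large $n$. ∎

### A.4 Proof of Theorem 3.4

We construct a list of labeled distributions such that the label of the first one to satisfy the restrictions reveals those restrictions. The prior then uses that label to assign the desired likelihood.

For a linear subspace $S\subset\mathbb R^b$, let $\operatorname{pr}_S$ be the orthogonal projection and let $|\cdot|$ be Lebesgue measure on $S$. Put $\operatorname{dist}(S,\tilde S)=\|\operatorname{pr}_S-\operatorname{pr}_{\tilde S}\|$, in operator norm. We use the following special case of the prescribed projection theorem.

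**Theorem** (Falconer [1986])**.** *Let $1\le d<b$ and let $\mathcal N$ be an open set of $d$-dimensional subspaces of $\mathbb R^b$. There is a Borel set $E\subset\mathbb R^b$ such that, for almost every $S$, $|\operatorname{pr}_SE|>0$ if $S\in\mathcal N$ and $|\operatorname{pr}_SE|=0$ otherwise.*

Take a finite measure equivalent to the invariant measure on affine subspaces of codimension $d$. The outer measure of the family of affine subspaces that meet a given set is a Choquet capacity. A Borel set of positive capacity has a compact subset of positive capacity [Kechris, 1995, Theorem 30.13]. For nonempty $\mathcal N$, we may therefore pass to a small compact piece of $E$ and translate it. This gives a compact subset of the unit ball whose projections are null for almost every $S\notin\mathcal N$, and non-null for a set of $S$ of positive measure.

**Lemma A.2.** *Let $b>n$ and $0<\delta<1/2$, and let $B\subset\mathbb R^b$ be a cube. There is $t\in(0,1)$ such that, for every $\eta\in(0,t)$, there is a random list $(v_r,S_r)_{r\le R}$ of nonrandom length with the following properties.*

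*Each $v_r$ is within distance 1 of $B$, and each $S_r$ is a subspace of dimension between 1 and $n$. Let $S$ be any subspace of dimension $d\in\{1,\dots,n\}$ such that $S^\perp$ contains a point of $B$ at distance at least 2 from $\partial B$. Then, with probability at least $1-\delta$, there is an index $r$ such that:*

*(i) $\|\operatorname{pr}_Sv_r\|\le\eta$;*

*(ii) every $j\le r$ with $\|\operatorname{pr}_Sv_j\|\le t$ has $\dim S_j=d$ and $\operatorname{dist}(S_j,S)<\delta$.*

*Proof.* For each $j\le n$, fix a $j$-dimensional subspace $S^0_j$. Let $\mathcal N_j$ be its open $\delta$-neighborhood, and let $E_j$ be the compact set just described. A *copy of type $j$* is the set $T+OE_j$ with the label $OS_j^0$. Here $T$ is uniform on $B$, and $O$ is an independent Haar orthogonal matrix. Note that $O^{-1}S$ is uniformly distributed for every fixed $S$.

A copy of type $d$ meets $S^\perp$ exactly when $-\operatorname{pr}_ST\in\operatorname{pr}_SOE_d$. Let $u$ be the given point of $S^\perp$. The event occurs when $T=u-e+z$, with $e\in\operatorname{pr}_SOE_d$ and $z$ in the unit ball of $S^\perp$, and all such points lie in $B$. Its probability is therefore at least a constant times $\mathbf E|\operatorname{pr}_{O^{-1}S}E_d|$. This gives a lower bound $p_0>0$ that is uniform in $S$.

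Call a copy of type $j\le d$ *bad* if it comes within distance $t$ of $S^\perp$, and either $j<d$ or its label is at distance at least $\delta$ from $S$. The density of $\operatorname{pr}_ST$ is bounded uniformly in $S$. Given $O$, the probability of coming within distance $t$ is thus at most a constant times the measure of the $t$-neighborhood of $\operatorname{pr}_{O^{-1}S}E_j$. By compactness, this measure decreases to $|\operatorname{pr}_{O^{-1}S}E_j|$ as $t\downarrow0$.

If $j=d$ and the label is at distance at least $\delta$ from $S$, then $O^{-1}S\notin\mathcal N_d$, and the limit is almost surely zero.

If $j<d$, choose two $j$-dimensional subspaces of $S$ at distance 1 from each other. Their images under $O^{-1}$ cannot both lie in $\mathcal N_j$. Almost surely, $E_j$ has a null projection on one of these images, and hence on $O^{-1}S$.

By dominated convergence, the probability that a copy is bad is at most some $\varphi(t)$ that does not depend on $S$ and tends to zero with $t$.

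Take $m$ independent copies of each type, with $(1-p_0)^m\le\delta/2$. Then choose $t$ with $nm\varphi(t)\le\delta/2$. Replace each $E_j$ by a finite $\eta$-dense subset, and list the resulting labeled points in order of increasing type. With probability at least $1-\delta$, some copy of type $d$ meets $S^\perp$ and no copy is bad. Properties (i) and (ii) follow. ∎

*Step 1: the list of distributions.* Enumerate $\mathbb Q^{d_x}$ as $y_1=0,y_2,\dots$ with $\|y_j\|\le j$. With $u_j$ i.i.d. uniform on $[0,1]$, put
$$\Gamma=\sum_j2^{-j}\{u_j\delta_{y_j}+(1-u_j)\delta_0\}.$$

For $k\ge n+2$, let $\mathbb X_k=(k^{-1}\mathbb Z)^{d_x}\cap[-k,k]^{d_x}$, let $b_k$ be its cardinality, and identify $\mathbb R^{b_k}$ with the functions on $\mathbb X_k$. Apply Lemma A.2 with $B=[2,e^k]^{b_k}$ and $\delta=e^{-k}$ to obtain $t_k$. Recursively choose $\varepsilon_k<\varepsilon_{k-1}$ and $\eta_k$ so that

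$$\varepsilon_k\le t_ke^{-2k},\qquad\varepsilon_k\sum_{j<k}R_j/\eta_j\le e^{-k},\qquad\eta_k=\varepsilon_ke^{-k}.\tag{A.6}$$

Here $R_k$ is the length of the list that the lemma supplies for $\eta=\eta_k$. We call this list *stage $k$*, and draw all stages independently of $\Gamma$.

An entry $(v,S)$ of stage $k$ defines the distribution
$$Q=(1-\eta_k)\frac{\sum_{z\in\mathbb X_k}v(z)\delta_z}{\sum_{z\in\mathbb X_k}v(z)}+\eta_k\Gamma .$$
It also defines a step function $\gamma:\mathbb R^{d_x}\to\mathbb R^{\dim S}$, which evaluates a basis of $S$ at the nearest point of $\mathbb X_k$. Concatenate the stages into one sequence $(Q_r,\gamma_r)_{r\ge1}$, and write $\eta(r)$ for the weight of $\Gamma$ in $Q_r$.

*Step 2: the first accepted entry.* Fix $f$ as in part (a), and put $r(k)=\min\{r:\|Q_rf\|_\infty\le\varepsilon_k\}$. We show that almost surely

$$\ell(\gamma_{r(k)}(x))\to\ell(f(x)).\tag{A.7}$$

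Let $G$ be the $b_k\times d$ matrix of the values of $f$ on $\mathbb X_k$, and let $S$ be its column space. Write $\operatorname{poly}(k)$ for any quantity bounded by a polynomial in $k$. We have $\|G\|\le\operatorname{poly}(k)$. The rows of $G$ at the grid points nearest to the sample converge to $f(x)$, so the least singular value of $G$ is eventually bounded below.

By Assumption 4, for large $k$ the convex hull of the rows of $G$ contains a fixed ball about the origin. So $-\sum_zf(z)$ is a nonnegative combination of the rows, with coefficients at most $\operatorname{poly}(k)$. Adding one to each coefficient gives $v\in S^\perp$ with $1\le v(z)\le\operatorname{poly}(k)$. For large $k$, the point $4v$ meets the condition of Lemma A.2.

The points $v$ of stage $k$ have coordinates in $[1,e^k+1]$, and $\|\Gamma f\|$ is bounded. For large $k$, (A.6) therefore gives
$$\|\operatorname{pr}_Sv\|\le\eta_k\ \Longrightarrow\ \|Qf\|_\infty\le\varepsilon_k\ \Longrightarrow\ \|\operatorname{pr}_Sv\|\le t_k .$$

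No coordinate of $f$ is constant, so each coordinate of $\Gamma f$ has a bounded density. By (A.6), the probability that an entry from a stage before $k$ satisfies $\|Qf\|_\infty\le\varepsilon_k$ is $O(e^{-k})$. For the same reason, almost surely $\|Q_rf\|_\infty\ne\varepsilon_k$ for all $r$ and $k$.

By Lemma A.2 and the Borel–Cantelli lemma, almost surely for all large $k$, the entry $r(k)$ belongs to stage $k$, and its subspace has dimension $d$ and lies within $e^{-k}$ of $S$. In particular $r(k)$ is finite for every $k$.

Projecting the columns of $G$ on that subspace changes them by at most $e^{-k}\operatorname{poly}(k)$, and gives a basis of it. Hence $\gamma_{r(k)}(x)$ has the same column space as a matrix that tends to $f(x)$. Assumption 3 gives (A.7).

*Step 3: the base prior.* Let $K_N$ be as in Section 4, and put $\zeta_N=e^{-N^2}\min_{r\le N}\eta(r)$. Define $p_{r,N}$ by moving the mass of $Q_r$ outside $\{y_1,\dots,y_N\}$ to the origin and convolving with $K_N$. For $N\ge2$, a draw from $\Pi_N$ is made as follows.

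1. Draw $r\le N$ with probability proportional to $N^{-r}$.
2. Draw $U=(U_1,\dots,U_n)$ with independent components uniform on $[-\log N,\log N]^{d_x}$.
3. With probability $\ell(\gamma_r(U))$, put $p=(1-\zeta_N)p_{r,N}+(\zeta_N/n)\sum_iK_N(\cdot-U_i)$. Otherwise put $p=p_{r,N}$.

Exclude the samples in which some $x_i$ has two nearest points in some $\mathbb X_k$. Also exclude those in which some $x_i$ is within $2^{-N}$ of $\{y_1,\dots,y_N\}$, in the maximum norm, for infinitely many $N$. The excluded set is nonrandom and Lebesgue null.

For any other sample and all large $N$, we have $p_{r,N}(x_i)=0$ for all $r$ and $i$. The product $\prod_ip(x_i)$ is then nonzero only if the first case of step 3 occurs and each of the $n$ disjoint cubes of side $2^{-N}$ about the $x_i$ contains exactly one $U_j$. Put
$$c_N=n!\,(\zeta_N/n)^n(2\log N)^{-nd_x}.$$
By permutation invariance, $\mathbf E[\prod_ip(x_i)\mid r]/c_N$ is the average of $\ell(\gamma_r(u))$ over the product of these cubes. It is at most one for every $r$. For fixed $r$, it equals $\ell(\gamma_r(x))$ when $N$ is large.

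For fixed $r$, $Pf\to Q_rf$ uniformly over the outcomes of steps 2 and 3. For large $N$, the indices below $r(k)$ are therefore always rejected, and $r(k)$ is always accepted. The larger indices have total prior mass $O(1/N)$ relative to $r(k)$. Hence $L_{N,k}(f)/c_N\to\ell(\gamma_{r(k)}(x))$, and (A.7) proves part (a).

*Step 4: marginal likelihoods.* Fix $k$. Call $\theta$ *borderline* at $N$ if, for some $r\le N$, acceptance of $g(\cdot,\theta)$ depends on the outcomes of steps 2 and 3. At all other $\theta$ we have $L_{N,k}/c_N\le1$. At every $\theta$ we have $L_{N,k}/c_N\le(2^{N+1}\log N)^{nd_x}$.

If $\theta$ is borderline, then for some $r\le N$ and some coordinate $g_l$, the integral $\int g_l(\cdot,\theta)\,p_{r,N}$ lies within $\zeta_N\operatorname{poly}(N)$ of $\pm\varepsilon_k$. For $j\le N$, this integral is affine in $u_j$ with slope
$$\eta(r)\,2^{-j}\{(K_N*g_l)(y_j,\theta)-(K_N*g_l)(0,\theta)\}.$$
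No $g_l(\cdot,\theta)$ is constant. By joint continuity and compactness of $\Theta$, we can choose $j=j(\theta,l)$ from a finite set so that the term in braces is bounded away from zero, uniformly in $\theta$ and large $N$. So each $\theta$ is borderline with probability at most $e^{-N^2}\operatorname{poly}(N)$, uniformly in $\theta$.

It follows that the prior mass of the borderline set, and its contribution to $\int L_{N,k}\,d\pi/c_N$, have summable expectations. Both tend to zero almost surely. By Fubini's theorem, almost surely the limits in Steps 2 and 3 hold for $\pi$-almost every $\theta$. Bounded convergence, first in $N$ and then in $k$, proves part (b). ∎

### A.5 Proof of Proposition 4.1

Write $p=\sum_{j\le s}w_jK_N(\cdot-U_j)$, where $Nw$ is multinomial with equal cell probabilities. Put $c_N=\Pr(s=n)\,n!\,n^{-n}(2N)^{-nd_x}$.

For large $N$ no kernel covers two observations, so draws with $s<n$ contribute nothing. Bounding each $w_j$ by one shows that, in either scheme, draws with $s>n$ contribute at most $\sum_{j>n}\Pr(s=j)j^n(2N)^{-nd_x}=o(c_N)$.

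The contribution of $s=n$ to $q_{N,k}L_{N,k}/c_N$ is the average, over $u_i$ in the cubes about the $x_i$, of
$$\mathbf E\Big[\prod_inw_i\ 1\Big\{\Big\|\sum_iw_i(K_N*f)(u_i)\Big\|_\infty\le\varepsilon_k\Big\}\Big].\tag{A.8}$$
This quantity is at most one. Since $w\to(1/n,\dots,1/n)$ in probability and $(K_N*f)(u_i)\to f(x_i)$, it has the limit stated in (a).

Moreover, $q_{N,k}(f)=\Pr\{\|(K_N*f)(U_1)\|_\infty\le\varepsilon_k\}+O(e^{-N})$. This gives the formula for $f(y)=y-m$. For the functions $h$ of Section 3.2, it places $Nq_{N,k}(h-\theta)$ between two fixed positive multiples of $\varepsilon_k$, for bounded $\theta$ and large $N$. So Assumption 1 holds for them.

For (b), replace (A.8) by the corresponding conditional expectation. Let $H$ denote entropy. Let $w^{(k)}$ be its unique maximizer among probability vectors with $\|\sum_iw_if(x_i)\|_\infty\le\varepsilon_k$. By Stirling's formula, each possible value of $w$ has probability $\exp\{N(H(w)-\log n)+O(\log N)\}$, and there are polynomially many values.

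Accepted values approach the constraint set uniformly in $u$. Since $w^*$ satisfies the constraint strictly, $w^{(k)}$ can be approximated by accepted values, again uniformly in $u$. The conditional law of $w$ therefore concentrates at $w^{(k)}$, and $L^w_{N,k}(f)/c_N\to\prod_inw_i^{(k)}$.

As $k\to\infty$, every limit point of $w^{(k)}$ satisfies the exact constraint and has entropy at least $H(w^*)$. Hence $w^{(k)}\to w^*$, which proves (b). ∎
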